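# A Checkpoint Algorithm for Submodular Orienteering in Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In submodular orienteering with time windows we look for an $s$-$t$ walk, in a directed graph on $n$ nodes, that finishes by time $B$ and maximizes a reward $f$ of the nodes visited during their windows. Waiting is allowed, and $f$ is a non-negative, integer valued, monotone submodular function given by an oracle. Chekuri and Pál showed that an $O(\log \mathrm{OPT}/\log h)$ approximation can be found in quasi-polynomial time for each fixed integer $h\ge 2$.

We give a short, self-contained proof of their theorem. For every $h\ge2$ we obtain the ratio $2+\lfloor\log_h \mathrm{OPT}\rfloor$, when $\mathrm{OPT}\ge 1$, with $n^{O(h\log n/\log h)}$ arithmetic operations and oracle calls. The algorithm is a single loop that extends partial solutions by one node and keeps the earliest of each kind. The analysis covers an optimum solution by stored solutions and bounds the reward of their union by a telescoping sum.

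## 1 Introduction

Many routing problems ask for the most valuable set of locations that one vehicle can serve in a limited time. If locations can partly substitute for each other, the value of a set is naturally submodular. The basic result for such problems is due to Chekuri and Pál [3], who derived from it quasi-polynomial time approximations for directed $k$-TSP and the group Steiner problem. The purpose of this paper is to give a simpler proof of that result. We begin with the definitions.

**Orienteering:** An instance of the *submodular orienteering problem* (SOP) consists of a directed graph $G=(V,A,\ell)$ with $n\ge2$ nodes and non-negative integer arc lengths, nodes $s$ and $t$, a budget $B$, and a value oracle for a function $f:2^V\to\mathbb Z_{\ge0}$. The function is *monotone*, meaning $f(X)\le f(Y)$ for $X\subseteq Y$, and *submodular*, meaning $f(X\cup Y)+f(X\cap Y)\le f(X)+f(Y)$. We want an $s$-$t$ walk of length at most $B$ whose node set has the largest reward.

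**Time windows:** In SOP-TW every node $v$ also has a window $[R(v),D(v)]$. A *timed walk* starts at $s$ at time $0$ and ends at $t$ by time $B$. It spends at least $\ell(u,v)$ time on an arc $(u,v)$, and it may wait at nodes. It *collects* $v$ if it is at $v$ during the window of $v$, and it earns the reward of the set that it collects. We write $\mathrm{OPT}$ for the largest reward of a timed walk. SOP is the case in which all windows equal $[0,B]$.

**Results:** For every integer $h\ge2$ we give a deterministic algorithm for SOP-TW that uses $n^{O(h\log n/\log h)}$ arithmetic operations and oracle calls. If $\mathrm{OPT}\ge1$, its ratio is
$$2+\lfloor\log_h\min\{n,\mathrm{OPT}\}\rfloor .$$
This contains the main result of [3] in full: their Theorems 3.5 and 3.6 and the trade-off of their Section 3.3. Lengths and rewards need not be polynomially bounded, and the number of operations does not depend on $B$.

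The proof in [3] starts with a recursion that guesses a middle node and a split of the budget, and establishes its ratio by induction over residual reward functions. Four further steps, whose proofs are sketched or omitted there, lead to the full result:

- a second recursion, which replaces the enumeration of budgets by binary search;
- an argument that the analysis survives rounding of $f$, which destroys submodularity;
- a variant for time windows;
- a variant that guesses $h-1$ nodes at once.

We use one algorithm and one lemma. There are no recursive calls, residual functions or searches over budgets. Rounding contributes one additive term, time windows appear only in the formula for the arrival time, and $h$ is just the base in which the loop counter is written.

**Related Work:** Ghuge and Nagarajan [5] extend the recursive greedy algorithm to arborescences. They use the induction of [3] and supply details for the binary search and the wider recursion. Rohwedder and Zenklusen [9] give an LP-based algorithm whose rounding moves forward along the walk and conditions on $O(\log n)$ earlier nodes. Their Appendix A, based on work of Fischer and Rohwedder, combines recursion with dynamic programming to obtain an $O(n^\epsilon)$ ratio for SOP in polynomial time. Rohwedder [8] improved this ratio to $2^{O(\sqrt{\log n\log\log n})}$.

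The closest work is that of Belgi and Nutov [1], who obtain a logarithmic ratio for SOP-TW in *polynomial* time. For constant $h$ their result is stronger than ours, apart from the constant in the ratio. They follow an optimum walk through a table of stored histories, replace a history by another with the same last letter, and pay for the replaced suffix. They credit such exchanges to Hajiaghayi and Yun [6]. Our analysis is also an exchange argument, and we do not claim that idea. The proof in [1] needs a construction of a polynomial size table with small exchange cost, a discretization of lengths followed by a repair of the budget, a credit rule with its own residual reward, and a further reduction for time windows. We avoid all four. We fix in advance which suffix may be replaced in each round, we round rewards instead of lengths, and we charge a suffix by its reward instead of its number of positions.

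The other ingredients are old. Minimizing time for each rounded reward appears in [3, Section 3.1] and goes back to knapsack algorithms [7]. For $h=2$ our intervals are those of a Fenwick tree [4] and of the logarithmic method of Bentley and Saxe [2]. They play the role that the recursion tree plays in [3].

## 2 Preliminaries

Let $d(u,v)$ be the shortest path distance in $G$, with $d(v,v)=0$. We assume $d(s,t)\le B$, since otherwise there is no solution. We also assume $f(\emptyset)=0$: subtracting $f(\emptyset)$ does not increase $\mathrm{OPT}$, and adding it back does not worsen a ratio. For a sequence $Q$ of nodes, $V(Q)$ is its set of entries, $f(Q)$ means $f(V(Q))$, and $Qv$ is $Q$ followed by $v$.

**Routes:** We describe a walk by a sequence of nodes to be collected, with repetitions allowed. The empty sequence is said to end at $s$ and has *finishing time* $\tau=0$. If $Q$ ends at $u$, we set
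$$\tau(Qv)=\max\{R(v),\ \tau(Q)+d(u,v)\}. \tag{1}$$
The empty sequence is a *route*, and $Qv$ is a route if $Q$ is a route and $\tau(Qv)\le\min\{D(v),\,B-d(v,t)\}$.

**Fact 2.1** *A sequence is a route if and only if some timed walk collects its entries in the given order.*

*Proof.* Given a route, follow shortest paths between its entries, wait for release times as needed, and then go to $t$. Conversely, suppose a timed walk collects $u_1,\dots,u_j$ in order, at times $T_1,\dots,T_j$. Induction with (1) gives $\tau(u_1,\dots,u_i)\le T_i$, and $T_i\le\min\{D(u_i),B-d(u_i,t)\}$. □

Thus $\mathrm{OPT}$ is the largest reward of a route, and every subsequence of a route is a route. Consider an optimum route with the fewest entries. Each entry adds at least $1$ to the reward of its predecessors, since otherwise submodularity would let us delete it. So this route has at most $\min\{n,\mathrm{OPT}\}$ entries.

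**Rounded Rewards:** Let $M$ be the largest reward of a route with at most one entry. Each entry of a route $Q$ is a route by itself, so $f(Q)\le nM$ by submodularity. If $M=0$ the empty route is optimal. Otherwise let $\delta=M/n$, and let $g(Q)$ be $f(Q)$ rounded down to a multiple of $\delta$. On routes, $g$ takes at most $n^2+1$ values.

**Checkpoints:** For $j\ge1$, the *checkpoint* of $j$ is
$$p(j)=j-h^a,\qquad\text{where $h^a$ is the largest power of $h$ dividing $j$.}$$
In other words, $p$ lowers the last non-zero digit of $j$ in base $h$ by one. For $h=2$ the checkpoints of $1,\dots,8$ are $0,0,2,0,4,4,6,0$. Let $I_j=\{p(j)+1,\dots,j\}$.

**Fact 2.2** *(a) If $i\in I_j$, then $p(i)\ge p(j)$. (b) No integer lies in more than $1+\lfloor\log_h k\rfloor$ of the intervals $I_1,\dots,I_k$.*

*Proof.* If $|I_j|=h^a$, then $p(j)$ and $j$ are consecutive multiples of $h^a$. For $i\in I_j$, the largest power $h^b$ dividing $i$ therefore has $b\le a$. It divides $p(j)$ as well, so $i-h^b\ge p(j)$, which is (a). For (b), distinct intervals of equal size are disjoint, and each size is a power of $h$ that is at most $k$. □

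## 3 The Checkpoint Algorithm

For an additive reward on an acyclic graph, one would grow routes a node at a time and keep the earliest route for each last node and rounded reward. For a submodular reward this can fail. The surviving route may have taken its reward from the very things that lie ahead, and this can happen afresh in every round. We limit the damage with one extra rule: in round $j$, two routes compete only if they agree up to the checkpoint of $j$.

Formally, the *key* of a route $Q$ with $j\ge1$ entries is the triple
$$\bigl(\text{the first $p(j)$ entries of $Q$},\ \ \text{the last entry of $Q$},\ \ g(Q)\bigr).$$

**Algorithm:** Checkpoint$(h)$

1. $F_0\leftarrow\{\text{the empty route}\}$
2. For $j=1,\dots,n$ do

   (a) Form all routes $Qv$ with $Q\in F_{j-1}$ and $v\in V$.

   (b) For each key that occurs among them, put into $F_j$ one that has this key and the smallest $\tau$.
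3. Return a route $P$ of largest reward in $F_0\cup\dots\cup F_n$.

**Proposition 3.1** *The algorithm uses $n^{O(h\log n/\log h)}$ arithmetic operations and oracle calls.*

*Proof.* Every prefix of a stored route is stored, so the first component of a key in round $j$ belongs to $F_{p(j)}$. Hence $|F_j|\le n(n^2+1)\,|F_{p(j)}|$. It follows that $|F_j|\le(n^3+n)^{\sigma}$, where $\sigma$ is the sum of the digits of $j$ in base $h$. We have $\sigma\le\min\{n,\ h(1+\log_h n)\}=O(h\log n/\log h)$, and the work is polynomial in $n$ and $\max_j|F_j|$. □

We now bound the ratio.

**Lemma 3.2** *Let $P^*=(v_1,\dots,v_k)$ be a route with $1\le k\le n$, and let $L=1+\lfloor\log_h k\rfloor$. The route $P$ returned by the algorithm satisfies $f(P^*)\le(L+1)f(P)$.*

*Proof.* We define routes $Q_j\in F_j$ such that $Q_j$ ends at the same node as $(v_1,\dots,v_j)$ and finishes no later. Let $Q_0$ be empty. Given $Q_{j-1}$, equation (1) shows that $\tau(Q_{j-1}v_j)\le\tau(v_1,\dots,v_j)$. So $Q_{j-1}v_j$ is a route, and it is formed in round $j$. Let $Q_j$ be the member of $F_j$ with the same key. It ends at $v_j$ and finishes no later than $Q_{j-1}v_j$, as required.

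Write $g_j=g(Q_j)$. The three components of the key give three properties.

1. $Q_{p(j)}$ is a prefix of $Q_j$. Indeed, passing from $Q_{i-1}$ to $Q_i$ preserves the first $p(i)$ entries, and $p(i)\ge p(j)$ for all $i\in I_j$ by Fact 2.2(a).
2. $Q_j$ contains $v_j$.
3. $g_j=g(Q_{j-1}v_j)\ge g_{j-1}$, by monotonicity of $f$.

Let $U_j=V(Q_0)\cup\dots\cup V(Q_j)$. By property 1, the set $V(Q_j)\cap U_{j-1}$ contains $V(Q_{p(j)})$. Submodularity and monotonicity therefore give
$$f(U_j)-f(U_{j-1})\ \le\ f(Q_j)-f(Q_{p(j)})\ \le\ \delta+g_j-g_{p(j)}\ =\ \delta+\sum_{i\in I_j}(g_i-g_{i-1}).$$
Sum this over $j=1,\dots,k$. Each increment $g_i-g_{i-1}$ is non-negative by property 3, and it is counted at most $L$ times by Fact 2.2(b). Since $U_k\supseteq V(P^*)$ by property 2,
$$f(P^*)\ \le\ f(U_k)\ \le\ k\delta+Lg_k\ \le\ M+Lf(Q_k).$$
Finally, $f(Q_k)\le f(P)$, and $M\le f(P)$ because $F_1$ contains every route with one entry. □

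Apply the lemma to an optimum route with at most $\min\{n,\mathrm{OPT}\}$ entries, and turn $P$ into a timed walk by Fact 2.1. Together with Proposition 3.1 this proves the theorem.

**Theorem 3.3** *For every integer $h\ge2$ there is a deterministic algorithm for SOP-TW, and hence for SOP, that uses $n^{O(h\log n/\log h)}$ arithmetic operations and oracle calls. On every feasible instance with $\mathrm{OPT}\ge1$ it returns a timed walk of reward at least*
$$\frac{\mathrm{OPT}}{2+\lfloor\log_h\min\{n,\mathrm{OPT}\}\rfloor}.$$

Finishing times are sums and maxima of input numbers, and the rounded reward can be stored as the integer $\lfloor nf(Q)/M\rfloor$. So each operation takes time polynomial in the size of the input and the oracle answers.

## 4 Applications

Theorem 3.3 can replace the recursive greedy algorithm in the applications given in [3, Section 4]. We note two variations that follow directly from the proof.

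### 4.1 Multiple Time Windows

Suppose each node has an explicit list of closed windows and is collected if it is visited in any of them. In place of (1), let $\tau(Qv)$ be the first time at or after $\tau(Q)+d(u,v)$ that lies in a window of $v$. A route $Q$ extends to $Qv$ if this time exists and is at most $B-d(v,t)$. Fact 2.1 holds with the same proof. Lemma 3.2 used only that, for fixed $u$ and $v$, the time $\tau(Qv)$ is non-decreasing in $\tau(Q)$, and this remains true. So Theorem 3.3 holds, with an extra factor in the running time that is polynomial in the number of windows.

### 4.2 Polynomial Time

Given an integer $r\ge1$, take $h=\lfloor n^{1/r}\rfloor+1$, so that every $j\le n$ has at most $r$ digits in base $h$. Redefine $p(j)$ by setting the last non-zero digit of $j$ to zero. Now $p$ reaches $0$ within $r$ steps, so $|F_j|\le(n^3+n)^r$.

Let $a$ be the position of that digit. Every $i\in I_j$ agrees with $j$ above position $a$ and has a non-zero digit at or below it, so Fact 2.2(a) still holds. Moreover, $j$ is determined by $i$, the position $a$, and the digit of $j$ in that position. Hence $i$ lies in at most $r(h-1)$ intervals. The proof of Lemma 3.2 with $L=r(h-1)$ gives the ratio $1+rn^{1/r}$ for SOP-TW with $n^{O(r)}$ operations. This recovers the trade-off of [9, Appendix A].

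## 5 Conclusions

The theorem of Chekuri and Pál follows from a standard dynamic program once a prefix of the route is added to its state. The number of steps from $j$ to $0$ along checkpoints governs the running time, and the overlap of the intervals $I_j$ governs the ratio. The simplicity has a cost. As stated, our algorithm uses quasi-polynomial space, whereas recursive greedy needs only polynomial space, and it does not reach a logarithmic ratio in polynomial time as [1] does. It would be interesting to find an equally short proof of that stronger result.

## References

[1] A. Belgi and Z. Nutov. Group Steiner Tree and Directed Submodular Orienteering. arXiv:2612.31745, 2026.

[2] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. of Algorithms*, 1(4):301–358, 1980.

[3] C. Chekuri and M. Pál. A Recursive Greedy Algorithm for Walks in Directed Graphs. *Proc. of IEEE FOCS*, 245–253, 2005.

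[4] P. M. Fenwick. A new data structure for cumulative frequency tables. *Software: Practice and Experience*, 24(3):327–336, 1994.

[5] R. Ghuge and V. Nagarajan. Quasi-Polynomial Algorithms for Submodular Tree Orienteering and Other Directed Network Design Problems. arXiv:1812.01768, 2018.

[6] Hajiaghayi and Yun. Reference 16 of [1], Section 6.1. Cited here as described in [1].

[7] O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *JACM*, 22(4):463–468, 1975.

[8] L. Rohwedder. Approximating Submodular Orienteering via Rooted Subgraph Decomposition. arXiv:2611.03212, 2026.

[9] L. Rohwedder and R. Zenklusen. Strong and Compact Policies for Submodular Markov Decision Processes via LP-Based Submodular Orienteering. arXiv:2609.15539, 2026.
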